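# Three Strategies Learn a Nested-Logit Attacker with Unknown Nests and Unknown Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Three defender strategies are known to reveal the utilities of a nested-logit attacker when there is one layer of nests and the defender is told both the nests and their rationality parameters. We remove all three conditions. Three fixed strategies determine the utilities, the rationality parameters and a nesting tree of any depth, while two strategies cannot. Polynomially many samples suffice with three fixed strategies if the tree is known, with three random strategies if every nest has at least three children, and with four random strategies in general. For an unknown tree, any three fixed strategies need superpolynomially many samples. For one known layer of nests with unknown rationality, we obtain matching upper and lower bounds.

## 1 Learning Attacker Payoffs and Nests

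The defender in a Stackelberg security game rarely knows the attacker's payoffs and must infer them from attacks. Each new coverage strategy has to stay in place long enough for the attacker to observe it, so the number of distinct strategies is a scarce resource.

Haghtalab et al. [4] showed that three strategies suffice against a logit attacker with linear utilities. Ling and Oh [7] extended this to the nested logit (NL) model, in which similar targets are grouped. Their theorem takes the groups and their rationality parameters as given. They also derived formulas for these parameters, but left the convergence rate open.

Later work addresses neighbouring questions. Wu et al. [11] recover the payoffs of a logit follower of known rationality, and Zhang [13] bounds regret when that rationality is unknown. Mai and Sinha [8] optimize against a given NL attacker. Rationality parameters for given nests can be fitted by gradient methods [6] or by global likelihood optimization [9], and nests by mixed-integer programming [1].

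The closest guarantees for learning nests concern experiments that remove alternatives. With $N$ alternatives, Benson et al. [2] use $O(N^2)$ assortments. Yu, Ma and Zhao [12] show that $\Theta(\log N)$ are necessary and sufficient for one layer of nests, under a general-position assumption. A defender cannot remove targets. It can only change their coverage, and the effect of coverage on each target is itself unknown.

We show that three or four such experiments, chosen in advance, recover the whole model. First, we extend the elimination step of [4, 7] to trees, and prove that its error need not grow exponentially with depth. Second, we recover the tree by testing whether certain lines meet. Third, we prove lower bounds on the numbers of strategies and samples.

Building a tree by merging siblings follows [2]. Recovery from a constant number of random probes has an analogue for hierarchical matrices with a given tree [5].

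## 2 Nested logit models

See [10] for background. There are $N\ge2$ targets. Under coverage $\mathbf x\in[0,1]^N$, target $t$ has utility $u_t(x_t)=w_tx_t+c_t$.

The targets are the leaves of a rooted tree $T$, and we identify a node with the set of targets below it. Internal nodes are *nests*, and each has at least two children. A nest $\tau$ has rationality parameter $\gamma_\tau$. The root has $\gamma=1$, and every other nest has a *gap* $g_\tau=\gamma_\tau-\gamma_{\mathrm{parent}(\tau)}\ge0$.

Put $U_t(\mathbf x)=u_t(x_t)$. For a nest $\tau$ and a child $v$ of it,

$$U_\tau=\frac1{\gamma_\tau}\log\sum_{v'\text{ child of }\tau}e^{\gamma_\tau U_{v'}},\qquad D^{\mathbf x}(v\mid\tau)=\frac{D^{\mathbf x}(v)}{D^{\mathbf x}(\tau)}=e^{\gamma_\tau(U_v-U_\tau)}.\tag{1}$$

Here $D^{\mathbf x}(v)$ is the probability that the attack falls in $v$. The model of [7] is the case of depth two.

The defender has a base strategy $\mathbf p$ and may play any strategy in the box $\mathbf p+[-s_0,s_0]^N\subseteq[0,1]^N$. It observes $m$ independent attacks under each strategy it plays. It knows bounds $\kappa,\Gamma,\rho$ with

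$$1/\kappa\le|w_t|\le\kappa,\qquad\gamma_\tau\le\Gamma,\qquad D^{\mathbf p}(t)\ge\rho.$$

Some lower bound on the slopes is needed, since $\gamma_\tau$ cannot be identified if all slopes in $\tau$ vanish. When $T$ is unknown, we also assume that every gap is at least a known $g\in(0,1]$. A nest of gap zero cannot be detected.

Utilities are determined only up to a common constant, which we fix by $U_{\rm root}(\mathbf p)=0$. Summing over the edges $(\tau,v)$ from the root to $t$ gives the standard inversion formula (cf. Berry [3]):

$$u_t(p_t)=\sum_{(\tau,v)}\gamma_\tau^{-1}\log D^{\mathbf p}(v\mid\tau).\tag{2}$$

A *block* $B$ is a union of some, but not all, children of a nest. That nest is its *host* $H(B)$. Inserting a block of two or more children as a new nest of gap zero changes no value or probability. Repeating this until the tree is binary gives a *binary refinement* of $T$.

## 3 Learning Utilities and Rationality in NL Models

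We say that the defender *learns the attacker* if, with probability at least $1-\delta$, it outputs $T$ and estimates satisfying

$$\sup_{x\in[0,1]}|\hat u_t(x)-u_t(x)|\le\epsilon\quad\text{for all }t,\qquad|\log(\hat\gamma_\tau/\gamma_\tau)|\le\epsilon\quad\text{for all }\tau.$$

The attacker is arbitrary but fixed, and the probability includes any randomness in the strategies. Let $\epsilon,\delta\le1/4$, and put

$$L=\log(1/\rho),\qquad m_0=\frac{L^2\log(N/\delta)}{\rho\,\epsilon^2s_0^2}.$$

**Theorem 1.** *In each case below, the defender learns the attacker without being given the rationality parameters. It uses nonadaptive strategies and polynomially many arithmetic operations on the empirical frequencies.*

*Suppose that $T$ and the signs of the slopes are known.*

*(a) If $T$ has depth at most two, three fixed strategies and $m=\mathrm{poly}(\kappa)\,m_0$ suffice. In this part, as in [7], $\rho$ must bound the attack probabilities under all three strategies.*

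*(b) For any $T$, three fixed strategies and $m=\mathrm{poly}(N,\kappa,\Gamma)\,m_0$ suffice.*

*Suppose that neither $T$ nor the signs are known.*

*(c) For any $T$, four random strategies suffice, with*
$$m=\mathrm{poly}(N,\kappa,\Gamma,1/\delta)\left(m_0+\frac1{g^2\rho^3s_0^2}\right).$$
*If every non-root nest has at least three children, three random strategies suffice with the same bound.*

*(d) For any $T$, three fixed strategies and $m=(N\kappa\Gamma/(g\rho))^{O(N)}m_0$ suffice.*

The degrees of the polynomials are absolute constants, independent of the depth. In the usual security game all slopes are negative, so their signs are known.

We now describe the estimators. The Appendix specifies the strategies and contains the proofs.

### 3.1 Within-nest increments

The defender plays $\mathbf p$ and $\mathbf x^j=\mathbf p+\mathbf d^j$ for $j=1,\dots,k$, where $k\in\{2,3\}$ and $|d_t^j|\le s\le s_0$. Put $S=2\kappa s$. Define vectors in $\mathbb R^k$ by

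$$d_t=(d_t^j)_j,\qquad a_v=\big(U_v(\mathbf x^j)-U_v(\mathbf p)\big)_j,\qquad y_v=\Big(\log\frac{D^{\mathbf x^j}(v)}{D^{\mathbf p}(v)}\Big)_j.$$

The entries of $y_v$ are the logarithms of what [12] calls boost factors. We write $\hat y_v$ for their empirical versions. We have $a_t=w_td_t$. By (1), for a child $v$ of $\tau$, or a block $v$ with host $\tau$,

$$y_v-y_\tau=\gamma_\tau(a_v-a_\tau).\tag{3}$$

Let $k=2$ and write $[a,b]=a^1b^2-a^2b^1$. Set $b_t=d_t$ for targets and $b_\tau=\gamma_\tau a_\tau$ for nests. By (3), the vector $b_\tau+y_v-y_\tau$ is parallel to $b_v$.

Choose a pair of children $v,v'$ in every nest. Starting from $\hat b_t=d_t$ and moving upwards, define $\hat b_\tau$ by the two linear equations

$$[\hat b_\tau+\hat y_v-\hat y_\tau,\ \hat b_v]=0,\qquad[\hat b_\tau+\hat y_{v'}-\hat y_\tau,\ \hat b_{v'}]=0.\tag{4}$$

### 3.2 Across-nest scales

Starting from $\hat\gamma_{\rm root}=1$ and moving downwards, put, for each child $v$ of $\tau$,

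$$\hat a_v=\frac{\hat b_\tau+\hat y_v-\hat y_\tau}{\hat\gamma_\tau},\qquad\hat\gamma_v=\frac{|\hat b_v|}{|\hat a_v|}\ \ (v\text{ a nest}),\qquad\hat w_v=\frac{\langle\hat a_v,d_v\rangle}{|d_v|^2}\ \ (v\text{ a target}).\tag{5}$$

Obtain $\hat u_t(p_t)$ by substituting estimates into (2), and let $\hat u_t(x)=\hat u_t(p_t)+\hat w_t(x-p_t)$. At depth two this is essentially a geometric form of the formulas in [7].

## 4 Learning the nests

Put $z_\tau=y_\tau-\gamma_\tau a_\tau$. Equation (3) gives $y_B=z_{H(B)}+\gamma_{H(B)}a_B$ and $z_\tau=z_{\mathrm{parent}(\tau)}-g_\tau a_\tau$. Hence, for every nest $\omega\supseteq H(B)$,

$$y_B=z_\omega+\gamma_{H(B)}a_B-G_{B,\omega},\qquad G_{B,\omega}=\sum_{H(B)\subseteq\tau\subsetneq\omega}g_\tau a_\tau.\tag{6}$$

So the lines $y_B+\mathbb Ra_B$ of all blocks with host $\tau$ pass through the point $z_\tau$. We test whether two such lines meet in space, or three meet in the plane. For disjoint sets $B_i$, write $b_i=b_{B_i}$ and $y_i=y_{B_i}$, and define

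$$X=\det(b_1,b_2,y_1-y_2)\quad(k=3),\qquad X=\sum_{i\bmod3}[b_i,y_i]\,[b_{i+1},b_{i+2}]\quad(k=2).\tag{7}$$

The sets *pass* if the empirical value $|\hat X|$ is below a threshold given in Section 6.2.

The algorithm keeps a partition of the targets, initially into singletons. If two parts remain, it merges them and stops. Otherwise it makes one of the following moves, breaking ties by a fixed rule.

- For $k=3$, merge two parts that pass.
- For $k=2$, merge two of three parts that pass. Alternatively, if a part $B$ was formed from $B_1$ and $B_2$, and $B_1,B_2,B_3$ pass for another part $B_3$, merge $B$ with $B_3$.

After each merge, compute $\hat b$ for the new part by (4). For $k=3$, run (4) separately in the coordinate planes $(1,2)$ and $(1,3)$, and append the third coordinate from the second run to the result of the first.

The merges form a binary tree. Apply Section 3.2 to it in the plane $(1,2)$. Finally, contract every edge between nests whose estimated parameters differ by less than $g/2$.

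## 5 Lower bounds and discussion

The following bounds hold with $\kappa=2$, $\Gamma=4$, $g=1$ and negative slopes. They hold even if only the utilities are required, and only up to a common additive constant. Here $c>0$ denotes a small absolute constant.

**Theorem 2.**

*(i) A defender using two strategies succeeds with probability at most $1/2+5N\epsilon$ against some plain logit attacker with $\rho=e^{-3}/N$. This holds even if it is adaptive and randomized and sees exact attack probabilities.*

*(ii) Let $N\ge4$ be even, let $\rho\le c/N^2$, and let the box be the whole feasible set. For a known tree of depth two, $\Omega(m_0)$ samples in total are necessary, with any number of adaptive strategies. This holds even if all attack probabilities are at least $\rho$ throughout the box.*

*(iii) If $T$ is unknown and $N$ is large, any three fixed strategies need $m\ge2^{\Omega(\sqrt N)}$. This holds already for depth three, $\rho=c/N$, $\epsilon=1/100$ and $\delta=1/4$.*

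Thus three is the least possible number of strategies. Theorem 1(a) is optimal for constant $\kappa$ in the range of (ii). The bound in Theorem 1(d) cannot be made polynomial.

For comparison, the bound of [7] has order $\log(N/\delta)/(\rho\epsilon^2\nu^2\lambda^2)$. There $\nu$ bounds coordinate differences between the strategies from below, and $\lambda$ bounds determinants $|[d_t,d_{t'}]|$ from below. Within our box this gives at best $s_0^{-6}$, against $s_0^{-2}$ in Theorem 1(a). Our additional factor $L^2$ is unavoidable when rationality is unknown, by (ii).

The polynomials in Theorem 1 have large degree, and we have neither optimized them nor tested the estimators numerically. Part (c) is polynomial in $1/\delta$, whereas the other parts are logarithmic. We leave open whether three random or adaptive strategies can learn every unknown tree from polynomially many samples.

## 6 Appendix

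### 6.1 Convergence rates for a known tree

Call the sample *$\zeta$-accurate* if $|\log\hat D^{\mathbf x}(t)-\log D^{\mathbf x}(t)|\le\zeta$ for every target and every strategy played. The same bound then holds for every nonempty set of targets.

Suppose that $\zeta\le1$ and that all these probabilities are at least $\rho/2$. The multiplicative Chernoff bound with relative error $\zeta/2$, and a union bound, give $\zeta$-accuracy with probability at least $1-\delta/2$ once

$$m\ge\frac{24\log(16N/\delta)}{\rho\zeta^2}.\tag{8}$$

**Lemma 3.** *Let $\tau$ be a nest of $T$ or of a refinement.*

*(i) Each $a_\tau^j$ lies between the least and the greatest $a_t^j$ with $t\in\tau$. In particular $|a_\tau|\le S$.*

*(ii) Let $k=2$, and suppose $|a_t^j|\le R$ for all $t\in\tau$ and all $j$. Then $a_\tau$ is within $\Gamma R^2$ of each of $\sum_{t\in\tau}D^{\mathbf p}(t\mid\tau)a_t$ and $\sum_{v\text{ child}}D^{\mathbf p}(v\mid\tau)a_v$.*

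*(iii) For $t\in\tau$, we have $|\log D^{\mathbf x^j}(t\mid\tau)-\log D^{\mathbf p}(t\mid\tau)|\le\Gamma S$.*

*Proof.* By (1), $e^{\gamma_\tau a_\tau^j}=\sum_vD^{\mathbf p}(v\mid\tau)e^{\gamma_\tau a_v^j}$. This gives (i) by induction.

The function $\gamma\mapsto\gamma^{-1}\log\mathbb Ee^{\gamma Z}$ is nondecreasing and at least $\mathbb EZ$. Hence
$$\mathbb EZ\le a_\tau^j\le\Gamma^{-1}\log\mathbb Ee^{\Gamma Z},$$
where $Z=a_v^j$ for a child $v$ drawn from $D^{\mathbf p}(\cdot\mid\tau)$. By induction the same holds when $v$ is a random target of $\tau$. By Hoeffding's lemma the two bounds differ by at most $\Gamma R^2/2$, which proves (ii).

For (iii), equation (6) gives $y_t-y_\tau=\gamma_{H(t)}a_t-G_{t,\tau}-\gamma_\tau a_\tau$. The absolute values of the coefficients sum to $2\gamma_{H(t)}$, and every $|a_v^j|\le\kappa s$. □

For $k=2$, call the strategies *$(\phi,\mu)$-conditioned*, where $\phi\le1\le\mu$, if the following hold.

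- Every non-root node has $|a_v|\ge\phi S$.
- The chosen pair $v,v'$ of every nest $\tau$ has $|[a_v,a_{v'}]|\ge\phi S^2$.
- For this pair, $a_\tau=\alpha a_v+\alpha'a_{v'}$ with $|\alpha|+|\alpha'|\le\mu$.

Bounding the norm of the error at each level would lose a factor of order $1/\phi$ per level. The next lemma instead tracks the area spanned by the error and $a_v$, which loses only about $\mu$.

**Lemma 4.** *Let the tree have depth at most $h$. Suppose that the strategies are $(\phi,\mu)$-conditioned and that the sample is $\zeta$-accurate, where*
$$\zeta=\frac{\theta\phi^2S}{360h^2\mu^h},\qquad\theta\le1.\tag{9}$$
*Then (4) and (5) are well defined, and*
$$|\hat b_\tau/\gamma_\tau-a_\tau|\le\theta S/5,\qquad|\log(\hat\gamma_\tau/\gamma_\tau)|\le\theta,\qquad\sup_x|\hat u_t(x)-u_t(x)|\le3\theta(\kappa+L).$$

*Proof.* Measure vectors in units of $S$, so that $|a_v|\le1$. Put $f_\tau=\hat b_\tau/\gamma_\tau-a_\tau$ for nests and $f_t=0$ for targets. For a child $v$ of $\tau$, write
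$$\hat y_v-\hat y_\tau=\gamma_\tau(a_v-a_\tau+e_v),\qquad|e_v|\le\xi:=6\zeta/S.$$

Let $R_\tau$ be the larger of $|[a_v,f_\tau]|$ and $|[a_{v'},f_\tau]|$ for the chosen pair, and let $R_t=0$. Cramer's rule and the conditioning give

$$|f_\tau|\le2R_\tau/\phi,\qquad|[a_\tau,f_\tau]|\le\mu R_\tau.\tag{10}$$

We claim that a node of height $\ell$ satisfies

$$R_\tau\le2\ell\xi\,\mu^\ell(1+1/h)^\ell\le6h\mu^h\xi=\frac{\theta\phi^2}{10h}.\tag{11}$$

Assume this for the chosen children of $\tau$, and let $R=\max(R_v,R_{v'})$. Then $|f_v|,|f_{v'}|\le\phi/5$, so $|[a_v+f_v,a_{v'}+f_{v'}]|\ge2\phi/5$. Therefore (4) has a unique solution. Its first equation reads $[a_v+f_\tau+e_v,\ a_v+f_v]=0$, that is,
$$[a_v,f_\tau]=[a_v,f_v]-[a_v,e_v]+[f_\tau+e_v,f_v].$$
The same holds for $v'$. By (10),
$$R_\tau\le\mu R+\xi+\Big(\frac{2R_\tau}\phi+\xi\Big)\frac{2R}\phi\le\mu R+2\xi+\frac{R_\tau}{2h}.$$
Thus $R_\tau\le(1+1/h)(\mu R+2\xi)$, which proves (11). It follows that $|f_\tau|\le\theta\phi/(5h)$.

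For a child nest $v$ and a child target $t$ of $\tau$, equation (5) gives
$$\frac{\hat\gamma_v}{\gamma_v}=\frac{\hat\gamma_\tau}{\gamma_\tau}\cdot\frac{|a_v+f_v|}{|a_v+f_\tau+e_v|},\qquad\frac{\hat w_t}{w_t}=\frac{\gamma_\tau}{\hat\gamma_\tau}\Big(1+\frac{\langle f_\tau+e_t,a_t\rangle}{|a_t|^2}\Big).$$
For every child $v$, both $|f_v|$ and $|f_\tau+e_v|$ are at most $\theta|a_v|/(4h)$. Each level therefore adds at most $\theta/h$ to the logarithmic error. So all $\hat\gamma_\tau$ and $\hat w_t$ are correct within a factor $e^\theta\le1+2\theta$.

The logarithms in (2) are nonpositive, and their absolute values sum to at most $L$. The utility error is thus at most $2\theta\kappa+2\theta L+6h\zeta$. Finally, $6h\zeta\le\theta\kappa$ because $S\le\kappa$. □

**Lemma 5.** *Let $k=2$ and let the tree be binary. If $|[a_v,a_{v'}]|\ge\phi S^2$ for all siblings and $\Gamma S\le\phi/N$, then the strategies are $(\phi,\mu)$-conditioned with $\mu^N\le2$.*

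*Proof.* The determinant bound and $|a_{v'}|\le S$ give $|a_v|\ge\phi S$. By Lemma 3(ii), $a_\tau$ is a convex combination of $a_v$ and $a_{v'}$ plus a remainder of norm at most $\Gamma S^2/4$. By Cramer's rule, each coefficient of the remainder in this basis has absolute value at most $\Gamma S/(4\phi)$. So $\mu=1+1/(2N)$ works. □

**Proof of Theorem 1(a).** Take $s=s_0$. Let $d_t$ be $s\,\mathrm{sign}(w_t)$ times

- $(1,\frac12)$ or $(\frac12,1)$, for targets in the first child of the root;
- $(1,-\frac12)$ or $(\frac12,-1)$, for all other targets.

In each non-root nest, give the chosen pair different vectors. Their determinant has absolute value at least $3s^2/(4\kappa^2)$.

At the root, choose the first child and any other. By Lemma 3(i), their increments have sign patterns $(+,+)$ and $(+,-)$. Also, every non-root node has $|a_v^j|\ge s/(2\kappa)$. The determinant at the root therefore has absolute value at least $s^2/(2\kappa^2)$.

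The strategies are thus conditioned with $\phi=1/(8\kappa^4)$ and, by Cramer's rule, $\mu=2/\phi$. Apply Lemma 4 with $h=2$ and $\theta=\epsilon/(3(\kappa+L))$, and then (8). □

Each remaining part specifies a value of $\phi$ and then takes

$$s=\min\{s_0,\ \phi/(2\kappa\Gamma N)\},\qquad\zeta=\theta\phi^2S/(720N^2).\tag{12}$$

Then $\Gamma S\le\phi/N\le1/2$. By Lemma 3(iii), all attack probabilities stay above $\rho/2$, so (8) applies. This $\zeta$ is at most the value in (9) when $h=N$ and $\mu^N\le2$.

**Proof of Theorem 1(b).** Pass to a binary refinement and number its leaves from left to right. Take
$$d_t=s\,\mathrm{sign}(w_t)(1,t/N),\qquad\phi=1/(8\kappa^4N).$$
Let $\tilde a_v=\sum_{t\in v}D^{\mathbf p}(t\mid v)a_t$. For $t<t'$ we have $[a_t,a_{t'}]\ge s^2/(\kappa^2N)=2\phi S^2$. By bilinearity, $[\tilde a_v,\tilde a_{v'}]\ge2\phi S^2$ for left and right siblings $v,v'$.

By Lemma 3(ii), replacing $\tilde a$ by $a$ changes this determinant by at most $\Gamma S^3/2\le\phi S^2$. Apply Lemmas 5 and 4 with $\theta=\epsilon/(3(\kappa+L))$, and then (8). □

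### 6.2 Convergence rates for learning the nests

For part (c), draw all $d_t^j$ independently and uniformly from $[-s,s]$. Use (12) with
$$\sigma=\frac\delta{500\kappa^2N^4},\qquad\phi=\sigma^2,\qquad\Delta=\sigma^5g\rho,\qquad\Lambda=\kappa\Gamma.$$
A test on $n\in\{2,3\}$ sets passes if $|\hat X|\le\Delta S^{n+1}/(2\Lambda^3)$.

The *ideal run* is the run of the algorithm in which sets pass exactly when they have the same host. It does not depend on the random strategies.

**Lemma 6.** *The ideal run builds a binary refinement $T^*$ of $T$. For $k=2$, this assumes that every non-root nest has at least three children.*

*Proof.* Every move merges two blocks with the same host. For the alternative move, this holds because $B_1,B_2,B_3$ share a host, which is then also the host of $B_1\cup B_2$. If only two parts remain, both have the root as host. So the parts remain blocks until the last merge, and a completed run is a binary refinement.

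It remains to show that a move exists when there are more than two parts. Let $\tau$ be a deepest host of a current part. Then $\tau$ is partitioned into at least two parts with host $\tau$. This gives a move if $k=3$, or if there are three such parts.

Otherwise $k=2$ and there are exactly two such parts. Then $\tau$ is not the root, so it has at least three children. One of the two parts contains at least two of them, and was therefore formed from two blocks with host $\tau$. The alternative move applies. □

**Lemma 7.** *Let $G=\sum_v\beta_va_v$ be a fixed nonnegative combination over nodes of $T^*$ that contain a target $t$. Suppose $\sum_v\beta_vD^{\mathbf p}(t\mid v)\ge\beta>0$. Let $q\in\mathbb R^k$ and $r\in\mathbb R$ be functions of $(d_{t'})_{t'\ne t}$. Then*
$$\mathbb P\big[\,|\langle q,G\rangle+r|<\sigma N\beta|q|S\,\big]\le8\kappa^2N\sigma.$$

*Proof.* Condition on the other targets. We may assume $q\ne0$. Choose $j$ with $|q^j|\ge|q|/\sqrt3$, and condition also on the other coordinates of $d_t$.

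Only $G^j$ depends on $d_t^j$. By (1), $\partial a_v^j/\partial d_t^j=w_tD^{\mathbf x^j}(t\mid v)$. By Lemma 3(iii), $\langle q,G\rangle+r$ is therefore monotone in $d_t^j$, with derivative at least $\beta|q|/(2\sqrt3\kappa)$ in absolute value. The event confines $d_t^j$ to an interval of length $8\sqrt3\kappa^2N\sigma s$, out of a range of length $2s$. □

We use the lemma in two ways.

- **(A)** Take $G=a_B$, with $t$ the most likely target of $B$ under $\mathbf p$ and $\beta=1/N$. This gives the lower bound $\sigma|q|S$.
- **(B)** Take $G=G_{B,\omega}$, where $H(B)\ne\omega$, with $t\in H(B)\setminus B$ and $\beta=g\rho$. This gives the lower bound $\sigma g\rho|q|S$.

Let $X^a$ be the statistic (7) with $a_i$ in place of $b_i$, divided by $S^{n+1}$.

**Lemma 8.** *With probability at least $1-\delta/2$, the following hold for all pairwise disjoint nodes $B_i$ of $T^*$.*

*(i) $|[a_1,a_2]|\ge\sigma^2S^2$ in each coordinate plane $(1,j)$.*

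*(ii) $X^a=0$ if the $B_i$ have the same host in $T$, and $|X^a|\ge\Delta$ otherwise.*

*Proof.* We apply Lemma 7 at most $2N+3(2N)^2+2(2N)^3\le30N^3$ times. The total failure probability is at most $240\kappa^2N^4\sigma\le\delta/2$. Work in units of $S$.

By (A), $|a_B^1|\ge\sigma$ for every non-root node $B$. For disjoint $B_1,B_2$, the determinant in (i) equals $\langle q,a_2\rangle$, where $q$ depends only on the targets of $B_1$ and $|q|\ge\sigma$. So (A) gives (i).

For (ii), let $\omega$ be the smallest nest of $T$ containing all the $B_i$, and put $G_i=G_{B_i,\omega}$. Substitute (6) into (7). For $k=2$, also use the planar identity $\sum_i[a_{i+1},a_{i+2}]a_i=0$. The result is
$$X^a=\det(a_1,a_2,G_2-G_1)\quad(k=3),\qquad X^a=-\sum_i[a_i,G_i][a_{i+1},a_{i+2}]\quad(k=2).$$
If the hosts agree, they equal $\omega$ and all $G_i$ vanish. Suppose now that they do not agree.

Define the *territory* of $B_i$ to be $B_i$ if $H(B_i)=\omega$, and otherwise the child of $\omega$ that contains $B_i$. Both $a_i$ and $G_i$ depend only on the $d_t$ in that territory. Any two territories are equal or disjoint. They are not all equal, by the minimality of $\omega$.

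*Case $k=3$.* The two territories are disjoint, and we may assume $H(B_1)\ne\omega$. A target in $H(B_1)\setminus B_1$ affects only $G_1$. Apply (B) with $q=a_1\times a_2$, which has norm at least $\sigma^2$ by (i). This gives $|X^a|\ge\sigma^3g\rho$.

*Case $k=2$.* Relabel so that the territory of $B_3$ is disjoint from the other two.

If $H(B_3)\ne\omega$, a target in $H(B_3)\setminus B_3$ affects only $G_3$. Apply (B) with $|q|=|[a_1,a_2]|\,|a_3|\ge\sigma^3$. This gives $|X^a|\ge\sigma^4g\rho$.

If $H(B_3)=\omega$, then $G_3=0$ and
$$X^a=[a_3,V],\qquad V=[a_1,G_1]a_2-[a_2,G_2]a_1.$$
We may assume $H(B_1)\ne\omega$. Then (B) gives $|[a_1,G_1]|\ge\sigma^2g\rho$, so
$$|V|\ge|[a_1,V]|=|[a_1,G_1]|\,|[a_1,a_2]|\ge\sigma^4g\rho.$$
Since $V$ does not depend on the targets of $B_3$, (A) gives $|X^a|\ge\sigma^5g\rho$. □

**Proof of Theorem 1(c).** For a small absolute constant $c$, take
$$\theta=\min\Big\{\frac\epsilon{3(\kappa+L)},\ \frac{c\Delta}{\Gamma\Lambda^6}\Big\}.$$
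Equations (8) and (12) give the stated $m$. With probability at least $1-\delta$, the sample is $\zeta$-accurate and the conclusions of Lemma 8 hold. Assume both.

By Lemmas 8(i) and 5, Lemma 4 applies to $T^*$ in each plane $(1,j)$. Write $b_B=\chi_Ba_B$, where $\chi_B=1/w_B$ for a target and $\chi_B=\gamma_B$ for a nest of $T^*$. Thus $\Lambda^{-1}\le|\chi_B|\le\Lambda$. The estimates computed along $T^*$ satisfy
$$|\hat b_B/\chi_B-a_B|\le\theta S,\qquad|\hat y_B-y_B|\le\theta S.$$
Lemma 3 gives $|a_B|\le S$ and $|y_B|\le2\Gamma S$. Expanding (7), we obtain
$$\Big|\frac{\hat X}{S^{n+1}\prod_i\chi_{B_i}}-X^a\Big|=O(\Gamma\theta)\le\frac\Delta{4\Lambda^6}.$$

By Lemma 8(ii), every test on disjoint nodes of $T^*$ therefore has its ideal outcome. By induction on the merges, the actual run is the ideal run. Lemma 4 then gives the required accuracy.

Also $|\hat\gamma_\tau-\gamma_\tau|\le2\theta\Gamma<g/4$. Inserted nests have gap zero and original nests have gap at least $g$, so the final contraction returns $T$. □

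**Proof of Theorem 1(d).** Number the targets arbitrarily. Use (12) with
$$\iota=\frac{g\rho}{100\kappa^2\Gamma N},\qquad\phi=\frac{\rho^2\iota^{2N}}{16\kappa^4N},\qquad\theta=\min\Big\{\frac\epsilon{3(\kappa+L)},\frac g{9\Gamma}\Big\},$$
and take $d_t=s\iota^t(1,t/N)$. Equation (8) gives the stated $m$.

*Conditioning.* Let $v$ be a node of any refinement, and let $t$ be its least target. Lemma 3(ii) with $R=\kappa s\iota^t$ gives

$$|a_v-D^{\mathbf p}(t\mid v)a_t|\le3\kappa s\iota^{t+1}\le\frac{D^{\mathbf p}(t\mid v)\,|a_t^1|}{12N}.\tag{13}$$

Distinct targets satisfy $|[a_t,a_{t'}]|\ge|a_t||a_{t'}|/(2N)$. By (13), disjoint nodes therefore satisfy
$$|[a_v,a_{v'}]|\ge\frac{(\rho s\iota^N/\kappa)^2}{4N}=\phi S^2.$$
So Lemmas 5 and 4 apply to every binary refinement. It suffices to find one, and then contract as in (c).

*Finding a refinement.* We split sets recursively, starting from the root. Let $C$ be a union of at least two children of a nest $\tau$. Let $t=\min C$, and let $v$ be the child containing $t$. We show how to find $C\setminus v$.

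Put $E=\Gamma S\iota^{t+1}$. For $t'\in C\setminus\{t\}$, let $\omega$ be the smallest nest containing $t$ and $t'$. Then $\omega=\tau$ exactly when $t'\notin v$. The nodes strictly inside $\omega$ that contain $t'$ contain only targets greater than $t$. So (6) and Lemma 3(i) give
$$|y_t^1-y_{t'}^1-J_\omega|\le E,\qquad J_\omega:=\gamma_{H(t)}a_t^1-G_{t,\omega}^1.$$

Consider a nest $\tau'$ with $t\in\tau'\subsetneq\tau$. By (13) and Lemma 3(i), $a_{\tau'}^1$ has the sign of $w_t$, and its absolute value lies between $\rho s\iota^t/(2\kappa)$ and $|a_t^1|$. The coefficients in $G_{t,\omega}$ sum to less than $\gamma_{H(t)}$, so every $J_\omega$ has the sign of $w_t$. For $\omega\subsetneq\tau$ it follows that
$$|J_\omega|-|J_\tau|\ge g\rho s\iota^t/(2\kappa)\ge50E.$$

The sampling error in $y_t^1-y_{t'}^1$ is at most $4\zeta\le E$. Hence $C\setminus v$ consists exactly of those $t'\in C\setminus\{t\}$ for which $|\hat y_t^1-\hat y_{t'}^1|$ is within $10E$ of its minimum over that set.

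Each of $v$ and $C\setminus v$ is either a single target or a union of at least two children of a nest. The recursion therefore continues and produces a binary refinement. □

### 6.3 Lower bounds

**Proof of Theorem 2(i).** Draw $(\mathbf w,\mathbf c)$ uniformly from the unit cube $Q=[-2,-1]^N\times[0,1]^N$, and fix the defender's random seed. Its first strategy $\mathbf x$ is then fixed. Its second strategy $\mathbf x'$ depends only on the vector $(u_t(x_t))_t$.

Choose $\mathbf v$ with $\|\mathbf v\|_\infty=5\epsilon$ such that $v_t(x_t'-x_t)$ does not depend on $t$. If some $x_t'=x_t$, take a multiple of that coordinate vector. Otherwise take $v_t$ proportional to $1/(x_t'-x_t)$.

Let $\Phi$ add $\mathbf v$ to $\mathbf w$ while keeping every $u_t(x_t)$ fixed. This map is a shear, so it preserves volume. It also preserves both response distributions, and it moves each coordinate by at most $5\epsilon$.

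A correct output determines every slope within $2\epsilon$. The set $Z\subseteq Q$ on which the defender succeeds is therefore disjoint from $\Phi(Z)$. At most $10N\epsilon$ of the volume of $\Phi(Z)$ lies outside $Q$. Hence $2\,\mathrm{vol}(Z)\le1+10N\epsilon$. Averaging over the seed completes the proof. □

**Proof of Theorem 2(ii).** Use $n=N/2$ nests of two targets each, and let $\alpha=e^4n\rho$. For small $c$ we have $\alpha\le\sqrt\rho/2$. Give a nest $\{t,t'\}$ with parameter $\gamma\in[2,3]$ the utilities
$$u_t(x)=p_t-x+\gamma^{-1}\log(1-\alpha),\qquad u_{t'}(x)=p_{t'}-x+\gamma^{-1}\log\alpha.$$
Throughout the box, each nest has probability within a factor $e$ of $1/n$. The conditional probability of $t'$ is within a factor $e^3$ of $\alpha$. So all attack probabilities are at least $\rho$.

In model $0$ every nest has $\gamma=2$. In model $\tau$, nest $\tau$ instead has $\gamma=2+\eta$, where $\eta=50\epsilon/L$. For small $c$ we have $\eta\le1$. This changes $u_t-u_{t'}$ in that nest by at least $(\eta/6)(L/2)>4\epsilon$. No output is therefore correct for two of these models.

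Fix a strategy in the box. Put $z=(x_t-p_t)-(x_{t'}-p_{t'})$ and $K(y)=\log(1-\alpha+\alpha e^y)$. Then
$$U_\tau=p_t-x_t+K(\gamma z)/\gamma.$$
Since $K(0)=0$ and $0\le K''\le e^3\alpha$ on $[-3,3]$, we have $|\partial U_\tau/\partial\gamma|=O(\alpha s_0^2)$.

Changing one score of a logit distribution by $r$ gives Kullback–Leibler divergence at most $r^2/2$ times the largest probability of that option along the change. Apply this to the choice of nest, and to the choice inside $\tau$, whose log-odds change by $\eta z$. The divergence of one sample is then
$$O\big(\alpha^2\eta^2s_0^4/n+\alpha\eta^2s_0^2/n\big)=O(\rho\eta^2s_0^2).$$
By the chain rule, $M$ adaptive samples have divergence $O(M\rho\eta^2s_0^2)$.

For some $\tau$, the event that the output is correct for model $\tau$ has probability at most $\delta/n$ under model $0$. Under model $\tau$ it has probability at least $1-\delta$. By data processing, the divergence of model $\tau$ from model $0$ is at least
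$$(1-\delta)\log(n/\delta)-\log2=\Omega(\log(N/\delta)).$$
Hence $M=\Omega(m_0)$. □

**Proof of Theorem 2(iii).** Call the first strategy $\mathbf p$, and define $d_t\in[-1,1]^2$ as before. It suffices to find two attackers with no common correct output whose log-probabilities agree within $2^{-\Omega(\sqrt N)}$ under all three strategies.

Let $J=\lfloor\sqrt N\rfloor$. If some $\|d_t\|_\infty\le2^{-J}$, take plain logit attackers with all utilities zero at $\mathbf p$, differing only in $w_t\in\{-1,-2\}$.

Otherwise, classify targets by which coordinate of $d_t$ is larger in absolute value, by its sign, and by its dyadic size. Some class has $n\ge J/4$ members. Say that their larger coordinate is the first, with $2^{-i-1}<|d_t^1|\le2^{-i}$. Give them slopes $w_t=-2^{-i}/|d_t^1|\in[-2,-1]$. Then $a_t^1$ is constant on the class, and the second coordinates $r_t:=a_t^2$ lie in $[-1,1]$.

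Two targets with $r_t<r_{t'}$ can be *tuned* to any value $r$ in the middle half of $[r_t,r_{t'}]$. To do this, form a nest of them with $\gamma=4$, and give $t'$ conditional probability
$$\frac{e^{4(r-r_t)}-1}{e^{4(r_{t'}-r_t)}-1}$$
at $\mathbf p$. This probability is bounded away from $0$ and $1$, and the nest has increment $(a_t^1,r)$.

We now find two disjoint nodes, each a target or a tuned pair, whose increments differ by $O(4^{-n})$. If two of the $r_t$ are equal, take those targets. Otherwise repeat the following on the interval spanned by the remaining $r_t$, while at least three remain.

- If a point lies in the middle half, take that target, and tune the two extreme targets to its value. Stop.
- Otherwise, if both outer quarters contain at least two points, form two disjoint pairs that straddle the middle half, and tune both to the midpoint. Stop.
- Otherwise, delete the point that is alone in its quarter. The interval shrinks by a factor of at least four.

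If the process never stops early, the last two targets have values within $2\cdot4^{2-n}$ of each other, and we take them.

Make the two nodes the children of a nest $\tau$, each with value $-(\log2)/\gamma_\tau$ at $\mathbf p$. Attach $\tau$ and all other targets to the root, giving those targets slope $-1$ and utility zero at $\mathbf p$. All attack probabilities are $\Omega(1/N)$.

Compare $\gamma_\tau=2$ with $\gamma_\tau=3$. Under each of the three strategies, the two children of $\tau$ have values within $O(4^{-n})$ of each other. By (1), the log-probabilities of the two attackers therefore agree within $O(4^{-n})$. Their utilities agree outside $\tau$ and differ by $(\log2)/6>4\epsilon$ inside it, so no output is correct for both. □
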